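# Predefined-time input-to-state stability in discrete time for tame inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predefined-time neural networks solve an inclusion $0\in F(z)+G(z)$ within a time that does not depend on the initial point, but their Euler discretizations lose this uniformity. We show that it can be recovered in discrete time, even when every evaluation is corrupted. Consider a class of problems, definable in an o-minimal structure, on which the forward–backward map is uniformly Lipschitz and its iterates converge at a uniform linear rate. Then one solver, after a fixed number $K$ of evaluations with adversarial errors of unknown size $\varepsilon$, is within $O(\varepsilon)$ of the solution set. The number $K$ depends neither on the initial distance nor on $\varepsilon$. Monotonicity and uniqueness of the solution are not required.

For semialgebraic classes of contractions, $K$ is polynomial in the size of the description and in the condition number. For piecewise affine contractions we give an explicit randomized scheme with the same guarantee. Two examples show that tameness cannot be dropped and that linear convergence cannot be replaced by a Hölder error bound.

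## 1. Introduction

Let $\mathscr H=\mathbb R^n$ with the Euclidean norm. We study the problem of finding $z^*\in\mathscr H$ with
$$0\in F(z^*)+G(z^*),\tag{1}$$
where $F$ is set-valued and $G$ is single-valued. Composite minimization and mixed variational inequalities are standard instances.

Fixed-time stability [14] and predefined-time stability [17] require a trajectory to arrive before a deadline that is the same for all initial states. Garg, Baranwal, Gupta and Benosman [7] obtained a fixed-time proximal flow for strongly monotone mixed variational inequalities. Tran [21], whose paper is our starting point, obtained a predefined-time forward–backward flow for (1) under a generalized monotonicity condition. Later work treats time-varying coefficients [11] and non-monotone problems [1].

A digital solver differs from these flows in two ways: it evaluates the operators finitely often, and each evaluation has an error. Both [7] and [21] prove that the Euler scheme reaches any given neighbourhood of the solution. However, the admissible step size depends on the initial point and on the neighbourhood, and hence so does the number of steps. The consistent discretizations of [15] are built around a known equilibrium. Rubaiyat and Poveda [16] give Lyapunov conditions for fixed-time input-to-state stability of discrete-time systems. Our question is whether a solver that must *find* the equilibrium can have this property.

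For arbitrary contractions it cannot, since passing from distance $R$ to distance $\varepsilon$ costs order $\log(R/\varepsilon)$ evaluations (see [19] and Example 6.1). Structure helps when evaluations are exact. Analytic families are identified by finitely many generic experiments [20], and Shehu [18] notes constant complexity for a noiseless affine family. Newton's method is locally superlinear for tame maps [4] and terminates on suitable complementarity problems [6]. Inexact evaluations pose a different problem. Even a small error can leave an open set of parameters consistent with all answers, so counting dimensions gives no bound.

We prove that a fixed number of inexact evaluations nevertheless suffices. The contributions are as follows.

1. For every definable class with uniform linear convergence, a fixed number of evaluations with errors at most $\varepsilon$ gives accuracy $O(\varepsilon)$, without knowledge of $\varepsilon$ (Theorem 3.4). For $c$-contractions the accuracy is arbitrarily close to $\varepsilon/(1-c)$, which in general no number of evaluations can improve.
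2. For semialgebraic classes of contractions, polynomially many evaluations suffice (Theorem 3.7).
3. For piecewise affine contractions with at most $N$ breakpoints on each line, an explicit scheme needs $O(N)$ rounds (Theorem 4.1). The number of evaluations must grow at least linearly in $N$ (Example 6.1).

Section 2 collects the tools. Section 3 proves the stability theorems, and Section 4 presents the explicit scheme. Section 5 gives applications, Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notions on operators

An operator $F$ is $\eta_F$-monotone, with $\eta_F\in\mathbb R$, if $\langle u-v,x-y\rangle\ge\eta_F\|x-y\|^2$ whenever $u\in F(x)$ and $v\in F(y)$. It is maximal if it has no proper $\eta_F$-monotone extension. We assume that $J_{\gamma F}=(\mathrm{Id}+\gamma F)^{-1}$ is single-valued and everywhere defined for the chosen $\gamma>0$, and put
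$$B=J_{\gamma F}\circ(\mathrm{Id}-\gamma G),\qquad \Phi=\mathrm{Id}-B,\qquad S=\operatorname{Fix}B.$$
Then $S$ is the solution set of (1). The hypothesis of [21] is the following.

**(A)** $F$ is maximal $\eta_F$-monotone, $G$ is $\eta_G$-monotone and $L$-Lipschitz, $1+\gamma\eta_F>0$, and $2(\eta_F+\eta_G)+\gamma\eta_F^2-\gamma L^2>0$.

It makes $B$ a contraction with constant $c=\sqrt{1-2\gamma\eta_G+\gamma^2L^2}/(1+\gamma\eta_F)$. Our main theorem uses a weaker hypothesis, with constants $\ell\ge 0$, $\kappa\ge1$ and $c\in[0,1)$.

**(E)** $B$ is $\ell$-Lipschitz, $S\ne\emptyset$, and $\operatorname{dist}(B^iz,S)\le\kappa c^i\operatorname{dist}(z,S)$ for all $z\in\mathscr H$ and $i\ge1$.

Throughout, $\lambda=1/(1-c)$. If $B$ is a $c$-contraction, then $\Phi$ is bijective and
$$\lambda^{-1}\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le2\|x-y\|.\tag{2}$$

### 2.2. Notions on definable sets

We fix an o-minimal structure on the real field and call its sets and maps *definable*, or *tame*. Examples are the semialgebraic sets and the structure generated by the exponential function [22]. A family $(X_a)$ is definable if $\{(a,x):x\in X_a\}$ is definable. A family of maps is definable if the family of their graphs is.

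We use the following standard facts [5].

- First-order formulas preserve definability, and definable choice functions exist.
- The members of a definable family have a bounded number of connected components.
- Definable maps admit $C^1$ cell decompositions, and definable functions of one variable are piecewise monotone.
- Definable maps do not increase dimension, and $\dim(\overline X\setminus X)<\dim X$ for $X\neq\emptyset$. We set $\dim\emptyset=-1$.

We also need two deeper results.

**Theorem 2.1.**

(a) [12] *For a definable family $(X_a)$ in $\mathbb R^n$ there are $q$ and $M$ such that each $X_a$ is a union of at most $q$ sets, in each of which any two points $x,y$ are joined by a piecewise $C^1$ arc of length at most $M\|x-y\|$. The constant $M$ depends only on $n$.*

(b) [3, Theorem 14.16] *Let a subset of $\mathbb R$ be defined by a prenex formula with a fixed number of quantifier blocks, $p$ variables, and at most $2^p$ real polynomials of degree at most $2^p$. Then it has at most $2^{p^{O(1)}}$ connected components, whatever the coefficients are.*

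Cubes are closed and axis-parallel, and carry the maximum norm. The next lemma is of a type familiar in tame geometry [24].

**Lemma 2.2.**

(a) *For a definable family of sets $Y\subset[0,1]^k$ of measure at least $1/2$, there is $\delta>0$ such that each $Y$ contains a cube of side $\delta$.*

(b) *For a definable family of maps $g:Q\to\mathbb R^q$ on cubes $Q\subset\mathbb R^k$, there is $\delta>0$ with the following property. If $Q$ has side $w$, then $g$ is continuous on a subcube of side $\delta w$. If moreover $\operatorname{diam}g(Q)\le D$, the subcube can be chosen so that $g$ is $D/(\delta w)$-Lipschitz on it.*

*Proof.* (a) Let $Y_i=\{p:\ p+([0,\delta]^i\times\{0\})\subset Y\}$. Every axis-parallel line meets $Y_i$ in at most $\nu$ intervals, where $\nu$ is independent of $Y$ and $\delta$. Fubini's theorem gives $|Y_i|\ge|Y_{i-1}|-\nu\delta$. Hence $Y_k\ne\emptyset$ for $\delta=1/(4k\nu)$.

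(b) Rescale so that $w=1$. The map $g$ is $C^1$ near almost every point, so (a) gives the first claim. For the second, rescale so that $D=1$. On each axis-parallel line, each coordinate of $g$ has at most $\nu$ intervals of monotonicity. Thus $\int_Q\sum_{i,l}|\partial_ig_l|\le kq\nu$. The points near which $g$ is $C^1$ and at which this sum is at most $2kq\nu$ form a set of measure at least $1/2$. Apply (a) to this set. ∎

The proof allows $\delta=1/(4kq\nu)$, where $\nu$ bounds the number of components of the subsets of lines that occur in it.

**Lemma 2.3.** *Let $\varphi_a:D_a\to(0,\infty)$ be a definable family with $D_a\subset\mathscr H$ and $\dim D_a\le e$, where $e\ge0$. Let $\beta>0$. There are constants $q,H'$ and a definable family $(X'_a)$ with $\dim X'_a<e$ such that*
$$\{x\in D_a:\ \operatorname{dist}(x,X'_a)>H'\varphi_a(x)\}$$
*is covered by $q$ sets, on each of which $\varphi_a$ is $\beta$-Lipschitz.*

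*Proof.* Take a $C^1$ cell decomposition in the variables $(a,x)$ and treat each cell separately. We may then assume that $D_a$ is a $C^1$ manifold on which $\varphi_a$ is $C^1$. With $M$ from Theorem 2.1(a), put
$$H'=M/\beta,\qquad U_a=\{x\in D_a:\|\nabla_{D_a}\varphi_a(x)\|>1/H'\},\qquad X'_a=\overline{U_a}\setminus U_a.$$
Then $\dim X_a'<e$. Theorem 2.1(a) splits $D_a\setminus U_a$ into boundedly many sets on which $\varphi_a$ is $\beta$-Lipschitz.

It remains to exclude a point $x\in U_a$ with $\operatorname{dist}(x,X_a')>H'\varphi_a(x)$. For such a point, the intersection of $U_a$ with the closed ball of centre $x$ and radius $H'\varphi_a(x)$ is compact. As in Ekeland's principle, let $y$ minimize $\varphi_a+\|\cdot-x\|/H'$ on it. The minimum is at most $\varphi_a(x)$ and $\varphi_a(y)>0$, so $y$ lies in the open ball. Since $U_a$ is open in $D_a$, we get $\|\nabla_{D_a}\varphi_a(y)\|\le1/H'$. This contradicts $y\in U_a$. ∎

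### 2.3. Definition of stability

A *definable class* is a definable family $(B_\theta)_{\theta\in\Theta}$ of forward–backward maps, with $\Theta\subset\mathbb R^d$. The set $\Theta$ and the solutions may be unbounded. A *solver* chooses points $x$ adaptively and receives vectors $\tilde B(x)$ with
$$\|\tilde B(x)-B_\theta(x)\|\le\varepsilon.$$
It knows the class, but neither $\theta$ nor $\varepsilon$. The errors may be chosen by an adversary. We write $\tilde\Phi(x)=x-\tilde B(x)$.

**Definition 2.4.** A solver is *predefined-time input-to-state stable*, with horizon $K$ and gain $\chi$, if for every $\theta$, every initial point and every $\varepsilon\ge0$ it makes at most $K$ evaluations and returns a point $\hat z$ with
$$\operatorname{dist}(\hat z,S_\theta)\le\chi\varepsilon .$$

With sampling period $T_p/K$, such a solver meets the deadline $T_p$. For comparison, if (E) holds with $\kappa=1$, then $i$ inexact steps $z\mapsto\tilde B(z)$ lead from $z$ to a point $z'$ with
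$$\operatorname{dist}(z',S)\le c^i\operatorname{dist}(z,S)+\lambda\varepsilon.\tag{3}$$
Our aim is to remove the first term on the right.

## 3. Predefined-time stability analysis

### 3.1. Definable classes

We first work in an abstract setting. Let $(f_\theta)_{\theta\in\Theta}$, $\Theta\subset\mathbb R^d$, be a definable family of $1$-Lipschitz functions $\mathscr H\to[0,\infty)$, and let $b\ge1$. Two kinds of calls are available at any point $x$.

- A *measurement* returns $t\ge0$ with $|t-f_\theta(x)|\le\varepsilon$. We call $(x,t)$ a measured pair.
- An *improvement* returns $x^+$ with $f_\theta(x^+)\le\frac14f_\theta(x)+b\varepsilon$ and $\|x^+-x\|\le b(f_\theta(x)+\varepsilon)$.

Nothing else is assumed about improvements. In particular, they need not be definable.

Let $A\ge9b$ be a constant, to be fixed later. A run is *clean* if every value measured in it exceeds $A\varepsilon$. We will construct a procedure of bounded length that has no clean run.

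In a clean run, any two measured pairs satisfy
$$t'\le2t+\|x'-x\|.\tag{4}$$
Also, an improvement followed by a measurement takes $(x,t)$ to a pair $(x^+,t^+)$ with $t^+\le t/4+(b+\frac54)\varepsilon\le t/2$ and $\|x^+-x\|\le2bt$. Repeating this $i$ times, which we call *descending*, gives a measured pair $(z,s)$ with
$$s\le2^{-i}t,\qquad\|z-x\|\le4bt.\tag{5}$$

Call a set $\Gamma\subset\mathscr H\times(0,\infty)$ *thin* if it contains no segment $\{x\}\times[\rho,2\rho]$. The first lemma says that the adversary cannot keep its answers in a known thin set for long.

**Lemma 3.1.** *Let $(\Gamma_a)$ be a definable family of thin sets. There are constants $K_1,R$ and, for each $a$, a procedure with the following property. In a clean run, starting from a measured pair $(z,s)$, it finds within $K_1$ calls a measured pair $(x,t)\notin\Gamma_a$ with $\|x-z\|\le Rs$.*

*Proof.* We prove the following claim by induction on $e$.

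> For every definable family $(X_a)$ in $\mathscr H$ with $\dim X_a\le e$ and every $H\ge1$, there are $K_1,R$ and a procedure that finds within $K_1$ calls a measured pair $(x,t)$ with $\|x-z\|\le Rs$, such that $(x,t)\notin\Gamma_a$ or $\operatorname{dist}(x,X_a)>Ht$.

The lemma is the case $X_a=\mathscr H$. For $e=-1$ the set $X_a$ is empty, and the starting pair will do.

Let $e\ge0$. The fibre $\{t:(x,t)\in\Gamma_a\}$ has a bounded number of components. Let $\varphi_{a,j}(x)$ be the infimum of the $j$-th one, where it exists. By thinness these functions are positive, and
$$(x,t)\in\Gamma_a\ \Longrightarrow\ \varphi_{a,j}(x)\le t\le2\varphi_{a,j}(x)\ \text{ for some } j.\tag{6}$$
Apply Lemma 2.3, with $\beta=1/(30b)$, to their restrictions to $X_a$. Let $X_a'$ be the union of the resulting exceptional sets, $H'$ the largest of the constants, and $q$ the total number of Lipschitz pieces. Each piece is labelled by its index $j$.

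First run the procedure for $(X_a')$ with the constant $30bH+4HH'$. Unless it already leaves $\Gamma_a$, it gives a measured pair $(z_0,s_0)$ with
$$\operatorname{dist}(z_0,X_a')>(30bH+4HH')s_0.\tag{7}$$
Then do the following for $i=0,1,\dots$

1. If $\operatorname{dist}(z_i,X_a)>Hs_i$, return $(z_i,s_i)$.
2. Otherwise choose $x_i\in X_a$ with $\|x_i-z_i\|\le2Hs_i$ and measure $t_i$ there. If $(x_i,t_i)\notin\Gamma_a$, return this pair.
3. Otherwise descend from $(x_i,t_i)$ to a pair $(z_{i+1},s_{i+1})$ with $s_{i+1}\le t_i/(16H)$.

By (4) and (5),
$$t_i\le4Hs_i,\qquad t_{i+1}\le t_i/4,\qquad\|x_{i+1}-x_i\|\le5bt_i.$$
Hence all later points lie within $7bt_i$ of $x_i$, and all points lie within $30bHs_0$ of $z_0$. By (7), $\operatorname{dist}(x_i,X_a')>H't_i$. So whenever Step 3 is reached, $x_i$ belongs to a Lipschitz piece of a function $\varphi=\varphi_{a,j}$ for which (6) holds.

If the same piece occurred at indices $i<l$, we would have
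$$\frac{t_i}{4}\le\frac{t_i}{2}-t_l\le\varphi(x_i)-\varphi(x_l)\le\frac{7bt_i}{30b},$$
which is false. Thus Step 3 is reached at most $q$ times.

Finally, the induction hypothesis gives $\|z_0-z\|\le R's$ for a constant $R'$, and (4) gives $s_0\le(R'+2)s$. We may therefore take $R=R'+30bH(R'+2)$. ∎

We now construct the thin sets. Put $k=d+1$. A *record* of length $j$ is a list $((x_1,t_1),\dots,(x_j,t_j))$ in $\mathscr H\times(0,\infty)$. Let $P_k$ be the set of records of length $k$ such that
$$t_{j+1}\le t_j\quad\text{and}\quad\|x_{j+1}-x_j\|\le5bt_j\qquad(1\le j<k),\tag{8}$$
and such that some $\theta\in\Theta$ satisfies
$$|f_\theta(x_j)-t_j|\le t_k/A\qquad(1\le j\le k).\tag{9}$$
For $j=k-1,\dots,0$ and a record $a$ of length $j$, define recursively
$$\Gamma_a=\{(x,t):(a,(x,t))\in P_{j+1}\},\qquad P_j=\{a:\Gamma_a\text{ is not thin}\}.$$
These sets are definable jointly in $A$, and they do not involve $\varepsilon$. The recursion is modelled on Littlestone's mistake trees [13], with intervals of answers in place of binary answers.

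**Lemma 3.2.** *If $A$ is large enough, the empty record is not in $P_0$.*

*Proof.* Suppose that it is in $P_0$. Definable choice gives points $x_j=x_j(t_1,\dots,t_{j-1})$, numbers $\rho_j=\rho_j(t_1,\dots,t_{j-1})>0$ and sets
$$T_j=\{(t_1,\dots,t_j):\ t_i\in[\rho_i,2\rho_i]\text{ for all }i\le j\},$$
such that for each $\tau=(t_1,\dots,t_k)\in T_k$ the record $((x_j,t_j))_j$ lies in $P_k$. It also gives a witness $\theta(\tau)$ for (9). All these choices are definable jointly in $A$. Consequently, the constants below, which come from Lemma 2.2, do not depend on $A$.

We construct cubes $Q_j\subset T_j$ of side $w_j$, and constants $C_j$, such that on $Q_j$ we have $t_j\le C_jw_j$ and the maps $x_1,\dots,x_j$ are $C_j$-Lipschitz. Start with $Q_1=[\rho_1,2\rho_1]$.

Suppose that $Q_j$ is given, with $j<k$. By (8), $\|x_{j+1}-x_j\|\le5bt_j$ and $\rho_{j+1}\le t_j$. So the map $(x_{j+1},\rho_{j+1})$ sends $Q_j$ to a set of diameter $O(w_j)$. By Lemma 2.2(b), it is $C$-Lipschitz, with $C\ge1$, on a subcube of side $\delta w_j$. Let $\tau^0$ be the centre of this subcube, and put
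$$\rho=\rho_{j+1}(\tau^0)\le C_jw_j,\qquad w_{j+1}=\rho\min\{\delta/C_j,\ 1/(4C)\}.$$
The cube $Q'$ with centre $\tau^0$ and side $w_{j+1}$ lies in the subcube, and $|\rho_{j+1}-\rho|\le\rho/8$ on $Q'$. Therefore
$$Q_{j+1}=Q'\times[\tfrac54\rho,\ \tfrac54\rho+w_{j+1}]$$
lies in $T_{j+1}$ and has the required properties.

By Lemma 2.2(b), $\theta(\cdot)$ is continuous on a subcube $Q\subset Q_k$ of side $\delta w_k$. The boundary of $Q$ is a centrally symmetric $d$-sphere, and $\theta(\cdot)$ takes values in $\mathbb R^d$. The Borsuk–Ulam theorem gives opposite points $\tau,\tau'$ of this boundary with $\theta(\tau)=\theta(\tau')$. They satisfy $\|\tau-\tau'\|_\infty=\delta w_k$.

Both records obey (9) for the same $1$-Lipschitz function, and $x_j$ depends only on the first $j-1$ coordinates. Hence
$$|t_j-t_j'|\le\|x_j(\tau)-x_j(\tau')\|+\frac{2C_kw_k}{A}\le C_k\max_{i<j}|t_i-t_i'|+\frac{2C_kw_k}{A}.$$
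Induction on $j$ gives $\|\tau-\tau'\|_\infty\le C'w_k/A$, with $C'$ independent of $A$. Thus $A\le C'/\delta$. ∎

**Proposition 3.3.** *There are a number $K$ and a deterministic procedure, depending only on $(f_\theta)$ and $b$, that makes at most $K$ calls and returns $\hat z$ with $f_\theta(\hat z)\le2b\varepsilon$.*

*Proof.* Fix $A\ge9b$ as in Lemma 3.2. For each $j<k$, the sets $\Gamma_a$ with $a\notin P_j$ form a definable family of thin sets. Let $K_1,R$ be constants of Lemma 3.1 that are valid for all these families.

Measure at the initial point to obtain $(x_0,t_0)$, and let $a_0\notin P_0$ be the empty record. For $j=0,\dots,k-1$, descend from $(x_j,t_j)$ to a pair with value at most $t_j/(R+2)$. From that pair, apply Lemma 3.1 to $\Gamma_{a_j}$. Append the resulting pair $(x_{j+1},t_{j+1})$ to $a_j$, obtaining a record $a_{j+1}\notin P_{j+1}$.

In a clean run all this takes a bounded number $K'$ of calls. In any run, we stop after $K'$ calls, or earlier if a measured value is zero or an instruction cannot be carried out.

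Suppose that the run is clean. By (4) and (5), the record $a_k$ satisfies (8). Since $\varepsilon<t_k/A$, the true parameter satisfies (9). Thus $a_k\in P_k$, a contradiction.

So the least measured value is at most $A\varepsilon$, and $f_\theta\le(A+1)\varepsilon$ at the corresponding point. After $i$ further improvements,
$$f_\theta\le4^{-i}(A+1)\varepsilon+\tfrac43b\varepsilon.$$
For a fixed $i$ depending only on $A$, this is at most $2b\varepsilon$. ∎

We can now state the main result.

**Theorem 3.4.** *Let $(B_\theta)$ be a definable class whose members satisfy* (E) *with common constants $\ell,\kappa,c$. Then the class has a deterministic predefined-time input-to-state stable solver whose gain depends only on $\ell,\kappa,c$. If $\kappa=1$, and in particular under* (A) *with common constants, every gain $\chi>1/(1-c)$ is attained with some finite horizon.*

*Proof.* Put $f_\theta=\|\Phi_\theta\|/(1+\ell)$. This function is $1$-Lipschitz and vanishes on $S_\theta$, so $f_\theta\le\operatorname{dist}(\cdot,S_\theta)$. One evaluation of $B_\theta$ provides a measurement.

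Let $s_i=1+\ell+\dots+\ell^{i-1}$. Then $\|B_\theta^ix-x\|\le(1+\ell)s_if_\theta(x)$. Choosing $i$ with $\kappa c^i\le\frac12$, we obtain from (E) that
$$\operatorname{dist}(x,S_\theta)\le\kappa_1f_\theta(x),\qquad\kappa_1=2(1+\ell)s_i.$$

Next choose $j$ with $\kappa c^j\le1/(4\kappa_1)$, and let $x^+$ be the result of $j$ inexact steps from $x$. Then $\|x^+-B_\theta^jx\|\le s_j\varepsilon$, and hence
$$f_\theta(x^+)\le\tfrac14f_\theta(x)+s_j\varepsilon,\qquad\|x^+-x\|\le(1+\ell)s_j\big(f_\theta(x)+\varepsilon\big).$$
This is an improvement with $b=(1+\ell)s_j$. Proposition 3.3 gives the gain $2b\kappa_1$. If $\kappa=1$, then by (3) a fixed number of further steps reduces the gain to any prescribed $\chi>\lambda$. ∎

**Remark 3.5.** The threshold $1/(1-c)$ is optimal. On $\mathbb R$, the maps $B_\pm(z)=cz\pm\varepsilon$ arise from problems satisfying (A). The adversary can answer $cz$ for both, and their fixed points are $\pm\varepsilon/(1-c)$.

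Because the solver does not use $\varepsilon$, its guarantee holds with $\varepsilon$ equal to the largest error that actually occurs. This has two consequences.

**Corollary 3.6.** *Let $K$ and $\chi$ be as in Theorem 3.4.*

(a) *If the solver is restarted every $K$ evaluations, each output is within $\chi$ times the largest error of its own block from $S_\theta$. Earlier disturbances, however large, do not enter the bound.*

(b) *Suppose that the errors are conditionally centred, with conditional second moment at most $\sigma^2$. If each evaluation is replaced by the mean of $s$ samples, then*
$$\mathbb E\operatorname{dist}(\hat z,S_\theta)^2\le\chi^2K\sigma^2/s .$$

*Proof.* Part (a) is immediate. For (b), bound the square of the largest averaged error by the sum of the squares of all of them. Each has expectation at most $\sigma^2/s$. ∎

### 3.2. A polynomial horizon for semialgebraic classes

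The horizon in Theorem 3.4 is not explicit. For contractions, a second argument gives a polynomial one. Say that a class has *size $m$* if $\{(\theta,z,B_\theta(z))\}$ is defined by a prenex formula with at most four quantifier blocks, $m$ variables in all, and at most $2^m$ polynomials of degree at most $2^m$.

**Theorem 3.7.** *There is an absolute constant $C$ such that every class of $c$-contractions of size $m$ has a deterministic predefined-time input-to-state stable solver with gain $2\lambda$ and horizon*
$$K\le m^C\lambda\ln(2\lambda).$$

*Proof.* Put $k=d+1$. In Steps 1–3 we fix one coordinate of $\mathscr H$ and let $\psi_\theta$ be that coordinate of $\Phi_\theta^{-1}$. By (2), $\psi_\theta$ is $\lambda$-Lipschitz. So if $v=\tilde\Phi(x)$ and $t$ is the chosen coordinate of $x$, then
$$|\psi_\theta(v)-t|\le\lambda\varepsilon.\tag{10}$$

Records now consist of pairs $(v_l,t_l)\in\mathscr H\times\mathbb R$. For a record $(\mathbf v,\mathbf t)$ of length $k$, put
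$$\mathcal E(\mathbf v,\mathbf t)=\inf_{\theta}\max_{l}|\psi_\theta(v_l)-t_l|.$$
This function is continuous, and replacing $\mathbf v$ by $\mathbf v'$ changes it by at most $\lambda\max_l\|v_l-v_l'\|$.

Let $\alpha_j=6^{-j}\alpha_0$, where $\alpha_0\in(0,1)$ is fixed in Step 1. A *certificate* for a record of length $j$ is an extension $(\mathbf v,\mathbf t)$ of it to length $k$, together with a number $w$, such that $\|v_1\|\ge\dots\ge\|v_k\|\ge w\ge0$ and
$$\mathcal E(\mathbf v,\mathbf t+w\mathbf u)\le\alpha_jw\quad\text{for all }\mathbf u\in\{0\}^j\times[-1,1]^{k-j}.\tag{11}$$
Let $P_j$ now be the set of records of length $j$ that have a certificate with $w>0$.

This definition is not recursive. Every subset of a line used below, including those in the proof of Lemma 2.2, is given by a formula with a fixed number of quantifier blocks and $m^{O(1)}$ variables. The records and the numbers $\alpha_j,r,H$ enter only as coefficients. By Theorem 2.1(b), these sets have at most $\nu=2^{m^{O(1)}}$ components, and Lemma 2.2 holds with a common $\delta=2^{-m^{O(1)}}$.

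*Step 1: the empty record is not in $P_0$.* For fixed $\mathbf v$, the set $\{(\psi_\theta(v_l))_l:\theta\in\Theta\}\subset\mathbb R^k$ has dimension at most $d$, so it has measure zero. By Lemma 2.2(a), the cube $\mathbf t+[-w,w]^k$ contains a cube of side $2\delta w$ disjoint from this set. At its centre, $\mathcal E\ge\delta w$. It therefore suffices to take $\alpha_0=\delta/2$.

*Step 2: no long intervals.* Let $a\notin P_{j-1}$ have length $j-1$, and put
$$\Gamma_a=\{(v,t):(a,(v,t))\in P_j\},\qquad I_r=\{t:\ (v,t)\in\Gamma_a\text{ for some }\|v\|\le r\}.$$
Let $q=k(n+1)$ and $H=8\lambda^2\sqrt q/(\delta\alpha_k)$. We claim that for $r>0$, the set $I_r$ contains no closed interval of length $Hr$.

Suppose that $I$ is such an interval. For $t\in I$, consider the vectors
$$(w,\ v_j,\dots,v_k,\ t_{j+1}-t,\dots,t_k-t)$$
arising from certificates for records $(a,(v_j,t))$ with $\|v_j\|\le r$. By (11) with $\mathbf u=0$, we have $|t_l-t|\le2\lambda r+2w\le4\lambda r$ for $l>j$. These vectors thus form a compact set. Let $g(t)$ be its lexicographically largest element. Its first entry $w(t)$ is positive, because $t\in I_r$.

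The image of $g$ has diameter at most $8\lambda r\sqrt q$. By Lemma 2.2(b), $g$ is $(\alpha_k/\lambda)$-Lipschitz on a subinterval of length $\delta Hr\ge r$. Let $t^0$ be its midpoint and put $w'=w(t^0)/4\le r/4$. Write $(\mathbf v(t),\mathbf t(t))$ for the extension selected at $t$.

Take any $\mathbf y=\mathbf t(t^0)+w'\mathbf u$ with $\mathbf u\in\{0\}^{j-1}\times[-1,1]^{k-j+1}$, and set $t=y_j$. The Lipschitz bound gives
$$3w'\le w(t)\le5w',\qquad|y_l-t_l(t)|\le3w'\quad(l>j).$$
So the certificate at $t$ applies to $\mathbf y$ and yields $\mathcal E(\mathbf v(t),\mathbf y)\le5\alpha_jw'$. Therefore
$$\mathcal E(\mathbf v(t^0),\mathbf y)\le5\alpha_jw'+\alpha_kw'\le\alpha_{j-1}w'.$$
Thus the extension at $t^0$, together with $w'$, is a certificate for $a$. This contradicts $a\notin P_{j-1}$.

*Step 3: finitely many candidates.* The function $\rho(t)=\inf\{\|v\|:(v,t)\in\Gamma_a\}\in[0,\infty]$ is monotone on each complementary interval of a nonempty set $Z_a$ of at most $\nu$ points. Let $(v,t)\in\Gamma_a$ with $t\notin Z_a$. Move from $t$ in a direction in which $\rho$ does not increase. Until a point of $Z_a$ is met, we remain in $I_r$ for every $r>\|v\|$. By Step 2,
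$$\operatorname{dist}(t,Z_a)\le H\|v\|\qquad\text{for all }(v,t)\in\Gamma_a.\tag{12}$$

*Step 4: searching a finite set.* Put $A=40\lambda/\alpha_k$, and call a run clean if every measured residual $\|\tilde\Phi(x)\|$ exceeds $A\varepsilon$. In a clean run, (2) gives, at every evaluated point,
$$18\lambda\varepsilon\le\|x-z^*\|,\qquad\tfrac13\|\tilde\Phi(x)\|\le\|x-z^*\|\le2\lambda\|\tilde\Phi(x)\|.\tag{13}$$
By (3), $\lceil3\lambda\rceil$ inexact steps take any point $p$ to a point $p^+$ with $\|p^+-z^*\|\le\frac19\|p-z^*\|$.

Given a finite nonempty set $Z\subset\mathscr H$, we use a search in the spirit of the ring separators of [9]. Start with $W=Z$. Among the closed balls centred in $W$ that contain more than half of $W$, take one of least radius $r$, with centre $p$. Compute $p^+$ and $s=\|p-p^+\|\ge\frac89\|p-z^*\|>0$. Replace $W$ by
$$W'=\{y\in W:\|y-p^+\|\le s/4\},$$
and repeat until no point is left.

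If $W'$ contained more than half of $W$, then $r\le s/2$ by minimality, and $W'$ would meet the chosen ball. This would give $s\le r+s/4<s$. So there are at most $1+\log_2|Z|$ repetitions.

At the repetition that discards a point of $Z$ nearest to $z^*$,
$$\operatorname{dist}(z^*,Z)\ge s/4-\|p^+-z^*\|\ge\tfrac19\|p-z^*\|.$$
By (13), the least residual $s_0$ measured up to the end of the search satisfies
$$s_0\le27\operatorname{dist}(z^*,Z).\tag{14}$$

*Step 5: the solver.* Keep one record for each of the $n$ coordinates, initially empty. Each record will stay outside the corresponding set $P_j$.

In one phase, let $Z$ be the product of the $n$ sets $Z_a$, and search it as in Step 4. From the point with residual $s_0$, apply $p\mapsto p^+$ a further $O(\log(nH))$ times. By (13), this gives a point $x$ whose measured value $v=\tilde\Phi(x)$ satisfies
$$(\sqrt nH+2\lambda)\|v\|<s_0/27.$$
Suppose that for every coordinate $t$ of $x$, the pair $(v,t)$ lies in the corresponding set $\Gamma_a$. Then (12) and (13) give $\operatorname{dist}(z^*,Z)<s_0/27$, contrary to (14). So some pair lies outside its $\Gamma_a$, and we append it to its record.

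After at most $nk$ phases, some record has length $k$ and is not in $P_k$. But its norms $\|v_l\|$ decrease, and by (10) and cleanness, $w=\|v_k\|$ is a certificate for it. Hence no run is clean.

We cap the number of evaluations as in Proposition 3.3. The point of least measured residual is then within $\lambda(A+1)\varepsilon$ of $z^*$. By (3), a further $\lceil\lambda\ln(A+1)\rceil$ steps give the gain $2\lambda$. The total number of evaluations is
$$O\big(nk\lambda(n\log\nu+\log(nH))+\lambda\log A\big)\le m^{C}\lambda\ln(2\lambda).\qquad∎$$

## 4. An explicit discrete scheme

The solvers of Section 3 may need very expensive computations between evaluations. For piecewise affine problems, linear algebra is enough.

Let $B$ be a piecewise affine $c$-contraction whose restriction to any line has at most $N\ge1$ breakpoints. The total number of pieces may be exponential in $n$. Put
$$\beta=\frac1{1000\lambda^2n^2N},\qquad M=\lceil\lambda\ln(2\lambda/\beta)\rceil.$$
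One *round* takes $z$ to $z^+$ as follows.

1. Measure $r=\|\tilde\Phi(z)\|$, and set $\sigma=16n\lambda r$ and $h=\sigma/(8nN)$. If $r=0$, set $y=z$ and go to Step 4.
2. Draw $x$ uniformly from $z+[-\sigma,\sigma]^n$. Form the matrix $J$ with columns $(\tilde\Phi(x+he_i)-\tilde\Phi(x))/h$.
3. Set $y=x-J^{-1}\tilde\Phi(x)$. If $J$ is singular or $\|\tilde\Phi(y)\|>r$, set $y=z$ instead.
4. Let $z^+$ be the result of $M$ inexact forward–backward steps from $y$.

The errors may depend on the whole past, but not on future random draws.

Charging iterations to a bounded number of scales is an idea from strongly polynomial algorithms for discounted decision problems and games [23, 8, 2]. Here the scales are the breakpoints on a random ray from the solution.

**Theorem 4.1.** *Let $p\in(0,1)$ and $T=\lceil10N+5\ln(1/p)\rceil$. For every initial point and every $\varepsilon\ge0$, with probability at least $1-p$, the outputs of round $T+1$ and of all later rounds satisfy*
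$$\|z^+-z^*\|\le1.01\,\lambda\varepsilon.$$
*Each round uses at most $n+3+M$ evaluations and solves at most one linear system.*

*Proof.* Let $r'\le r$ be the measured residual of the point $y$ used in Step 4, and let $r^+$ and $\sigma^+$ be the values of $r$ and $\sigma$ in the next round. By (2) and (3),
$$\|z^+-z^*\|\le\tfrac\beta2(r'+\varepsilon)+\lambda\varepsilon,\qquad r^+\le\beta r'+4\lambda\varepsilon.\tag{15}$$
Put $A=10\lambda nN$. If $r\le A\varepsilon$, then (15) gives $r^+\le A\varepsilon$ and $\|z^+-z^*\|\le1.01\lambda\varepsilon$. If $r^+>A\varepsilon$, it gives $r^+\le r$. It remains to bound the number of rounds with $r>A\varepsilon$.

Let $\xi$ be uniform in $[-1,1]^n$. Our Lyapunov function is
$$\Xi(\sigma)=\mathbb E\,\#\{\text{breakpoints of }t\mapsto B(z^*+t\xi)\text{ in }(0,\sigma]\}.$$
It is nondecreasing and takes values in $[0,N]$.

Consider a round with $r>A\varepsilon$. Let $\tau(\xi)$ be the largest of these breakpoints, or $0$ if there is none, and let $\mu$ be a median of $\tau(\xi)$. Call the round *good* if the following hold:

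- $x=z^*+\sigma\xi$ for some $\xi\in[-1,1]^n$ with $\tau(\xi)\le\mu$;
- $B$ is affine near $x$ and on each segment $[x,x+he_i]$.

Since $\|z-z^*\|\le2\lambda r$, the law of $x$ is within total variation distance $\|z-z^*\|_1/(2\sigma)\le1/16$ of the law of $z^*+\sigma\xi$. The second condition fails with probability at most $nNh/(2\sigma)=1/16$. So the round is good with conditional probability at least $3/8$.

In a good round, put $J_0=D\Phi(x)$ and $\tau=\tau(\xi)$. Since $B$ is affine on the segment from $z^*+\tau\xi$ to $x$,
$$\|\Phi(x)-J_0(x-z^*)\|=\|z^*-B(z^*+\tau\xi)+\tau DB(x)\xi\|\le2\sqrt n\,\mu.$$
Moreover, $\|J_0^{-1}\|\le\lambda$ and $\|J-J_0\|\le2\sqrt n\,\varepsilon/h\le1/(2\lambda)$. Hence $\|J^{-1}\|\le2\lambda$ and $\|(J-J_0)(x-z^*)\|\le16n^2N\varepsilon$. The Newton point of Step 3 is therefore within $2\lambda(17n^2N\varepsilon+2\sqrt n\mu)$ of $z^*$. By (2) and (15),
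$$r'\le69\lambda n^2N\varepsilon+8\lambda n\mu,\qquad r^+\le8\beta\lambda n\mu+5\lambda\varepsilon.$$
If still $r^+>A\varepsilon$, then $0<r^+<16\beta\lambda n\mu$, so $\sigma^+<\mu$. It follows that
$$\Xi(\sigma)-\Xi(\sigma^+)\ge\mathbb P\big(\tau(\xi)\ge\mu\big)\ge\tfrac12.$$

Thus, if round $T+1$ starts with $r>A\varepsilon$, at most $2N$ of the first $T$ rounds were good. Declare rounds with $r\le A\varepsilon$ to be good as well. By the exponential Markov inequality, the probability of at most $2N$ good rounds is at most
$$e^{2N}\big(1-\tfrac38(1-e^{-1})\big)^T\le e^{2N-T/5}\le p.\qquad∎$$

## 5. Applications

### 5.1. Constrained optimization problems

Consider the minimization of $h+\phi$, where $\nabla h$ is $L$-Lipschitz and $\phi$ is proper, convex and lower semicontinuous. Take $F=\partial\phi$, $G=\nabla h$ and $\gamma=1/L$.

Suppose that $h$ is convex, that minimizers exist, and that $(h+\phi)(z)-\min(h+\phi)\ge\frac\mu2\operatorname{dist}(z,S)^2$. The standard proximal gradient inequality reads
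$$(h+\phi)(Bz)-(h+\phi)(y)\le\tfrac L2\big(\|z-y\|^2-\|Bz-y\|^2\big).$$
Taking for $y$ the projection of $z$ onto $S$ gives (E) with $\ell=\kappa=1$ and $c=(1+\mu/L)^{-1/2}$.

Suppose instead that $\phi=0$ and that $h$ is possibly nonconvex but satisfies the Polyak–Łojasiewicz inequality with constant $\mu$. Linear decay of the values and quadratic growth [10] give (E) with $\ell=2$, $\kappa=\sqrt{L/\mu}$ and $c=\sqrt{1-\mu/L}$.

In both cases, Theorem 3.4 and Corollary 3.6 apply to every definable class with common $\mu$ and $L$. One example is elastic-net logistic regression, with the data as the unknown parameter.

### 5.2. Mixed variational inequality problems

Let $F=\partial\phi$, let $G$ be $\mu$-strongly monotone and $L$-Lipschitz, and take $\gamma=\mu/L^2$. Then (A) holds.

Let $\phi$ be a weighted $\ell_1$ norm, and let $G$ be a ReLU network of known architecture with unknown weights. The size of this class is polynomial in the number of weights, at any depth, so Theorem 3.7 applies. If $G$ is affine, each coordinate of $B$ has at most two breakpoints on a line, and Theorem 4.1 applies with $N=2n$.

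### 5.3. Variational inequality problems

Keep these assumptions on $G$, and let $F=N_\Omega$ for a nonempty closed convex set $\Omega$. If $\Omega$ is a polyhedron or a spectrahedron with unknown data, its projection is described by a formula of polynomial size, and Theorem 3.7 applies. If $\Omega$ is a box and $G$ is affine, Theorem 4.1 reaches accuracy $1.01\lambda\varepsilon$ with $O(n^2+n\lambda\ln(2n\lambda))$ evaluations, at any fixed confidence level.

## 6. Illustrations of sharpness

Both examples have $n=1$, $F=0$ and exact evaluations.

**Example 6.1 (Assumption (A) alone is not enough).** Fix $K\ge1$ and $R>0$, and put $m=8K$. Let $s_1,\dots,s_m$ be independent random signs, and define
$$a_j=8^{-j}R,\qquad p_j=\sum_{i\le j}s_ia_i,\qquad\phi_j(x)=\min\Big\{a_j,\ \big(2a_j-\tfrac12|x-p_{j-1}|\big)_+\Big\}.$$
Let $G(x)=2x-2\sum_{j\le m}s_j\phi_j(x)$. The support of $\phi_{j+1}$ lies in the interval on which $\phi_j=a_j$. So $G$ has slopes in $[1,3]$ and $4m$ breakpoints, and (A) holds with $\gamma=1/9$. Its zero is $p_m\in[-R,R]$.

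At a query $x$, reveal the next unknown sign $s_j$, and go on to reveal $s_{j+1}$ as long as $x\in\operatorname{supp}\phi_{j+1}$. The revealed signs determine $G(x)$. The two possible supports of $\phi_{j+1}$ are disjoint, so each query reveals at most two signs in expectation. After $K$ queries, $s_m$ is therefore still hidden with probability at least $3/4$. In that case, any output has error at least $a_m$ with conditional probability at least $1/2$.

Hence every solver with $K$ evaluations, even a randomized one, has error at least $8^{-8K}R$ with probability at least $3/8$ on some such problem with $32K$ breakpoints. No method based on evaluations has a fixed horizon under (A) alone, and the linear dependence on $N$ in Theorem 4.1 is necessary.

**Example 6.2 (A Hölder error bound is not enough).** Fix a rational $q>1$. For $0<a\le1$ and $|u|\le a$, put
$$G(x)=P_{[-a^q,a^q]}(x-u)+x-P_{[-a,a]}(x),$$
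where $P$ denotes projection. This is a semialgebraic family of monotone $2$-Lipschitz maps, each with the unique zero $u$. Considering separately $|x-u|\le4a$ and $|x-u|>4a$ gives the uniform error bound
$$|G(x)|\ge4^{-q}\min\{|x-u|,\ |x-u|^q\}.$$

For fixed $a$, an adversary keeps an interval of possible values of $u$. At a query $x$, it retains the longer of the two parts outside $(x-a^q,x+a^q)$. All retained values give the same answer. After $K$ queries, the remaining length is at least $2^{1-K}a-2a^q$, which is positive for small $a$. So this class has no deterministic solver satisfying Definition 2.4.

## 7. Conclusion

On tame classes of inclusion problems, uniform linear convergence can be upgraded to predefined-time input-to-state stability in discrete time. After a fixed number of inexact evaluations, the error bound depends on the evaluation errors and not on the initial distance. The number is polynomial for semialgebraic contractions, and an explicit scheme achieves the guarantee for piecewise affine ones.

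Theorems 3.4 and 3.7 count evaluations only, and all our results concern absolute errors. We leave open whether the horizon is polynomial for all semialgebraic classes satisfying (E), and whether the work between evaluations can be made polynomial beyond the setting of Section 4.
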